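# Characterization of coerciveness by the second order Palais–Smale condition: the admissible Banach spaces and the sharp degree for polynomials

Claude

*Autonomous unpublished manuscript*

We determine when a functional bounded below on a Banach space $X$ must be coercive, if bounded subsequences are required only of those Palais–Smale sequences along which the second derivative is asymptotically nonnegative. This holds for all $C^\infty$ functionals if and only if $X$ has an equivalent 2-uniformly smooth norm. For continuous polynomials it holds in every Banach space up to degree six, and it fails on $\ell_1$ in degree eight. On $\ell_p$, $L^p(0,1)$ and $W_0^{1,p}(\Omega)$ with $1\le p<2$, and for even $d$, it holds for all continuous polynomials of degree at most $d$ exactly when $d\le 4+\frac{2p}{2-p}$. The same criteria decide whether there are minimizing sequences which satisfy, in the limit, the first and second order conditions for a minimum.

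**Key words:** coerciveness, second order Palais–Smale condition, variational principle, uniformly smooth norms, polynomials on Banach spaces, set-valued mappings

**AMS Subject Classification:** 58E30, 49J52, 46B20, 46G25

## 1 Introduction

For functionals bounded below, coerciveness follows from the Palais–Smale condition in many of its forms, see [6], [8], [5], [7] and [17]. Kristály and Varga [14] showed that a weak form, which asks only for bounded subsequences, is equivalent to coerciveness, both for single-valued and for set-valued mappings. These are first order results, and they hold in every Banach space.

Since the work of Lions [15] on the Hartree–Fock equations, it is known that compactness may be available only for Palais–Smale sequences which carry second order information, see also Fang and Ghoussoub [13]. In minimization, these are the sequences along which the second derivative is asymptotically nonnegative. The smooth variational principles of Borwein and Preiss [3] and of Deville, Godefroy and Zizler [9] produce them in Hilbert spaces and, more generally, in spaces with a 2-uniformly smooth norm.

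Smooth variational principles for arbitrary lower semicontinuous functions are known to force smoothness of the space, see Fabian, Hájek and Vanderwerff [11]. Such converses test the principle on nonsmooth functions built from the norm. They do not show that anything is required of the space when the functional itself is smooth. In the first order theory, nothing is required.

Our aim is to settle this point for smooth functionals and for polynomials. We prove two main results.

* If $X$ has no equivalent 2-uniformly smooth norm, then it carries a bounded $C^\infty$ functional whose second derivative is uniformly negative in some direction at **every** point. Hence the second order Palais–Smale condition characterizes the coerciveness of smooth functionals bounded below precisely in the spaces which have such a norm (Theorem 3.1).

* For continuous polynomials bounded below, the characterization holds in every Banach space up to degree six, and six is optimal. On $\ell_p$, $L^p(0,1)$ and $W_0^{1,p}(\Omega)$ with $1\le p<2$, the admissible even degrees are exactly those not exceeding $4+\frac{2p}{2-p}$ (Theorem 4.1 and Corollary 4.1).

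On Riemannian manifolds, the analogous property is Omori's maximum principle [18]. Mari and Pessoa [16] proved a duality between its viscosity form and the existence of suitable exhaustion functions. The alternative behind Proposition 3.1 is in the same spirit, but it has to produce smooth functions with bounds independent of the dimension.

Section 2 derives the positive results from the Borwein–Preiss principle. Section 3 constructs the smooth counterexample in an arbitrary space without an equivalent 2-uniformly smooth norm. Section 4 concerns polynomials, and Section 5 transfers the characterization to set-valued mappings.

In what follows, $X\ne\{0\}$ is a real Banach space, $B(u,r)$ is the closed ball of centre $u$ and radius $r$, and $B=B(0,1)$.

## 2 Smoothable case

We begin with the second order version of the condition (w-PS) of [14].

**Definition 2.1** *Let $f:X\to(-\infty,+\infty]$ be proper and lower semicontinuous. We call $\{u_n\}\subset X$ a second order Palais–Smale sequence if $\{f(u_n)\}$ is bounded and there are $\varepsilon_n\to0$ and $\xi_n\in X^*$, $\|\xi_n\|\le\varepsilon_n$, such that*

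$$f(u_n+h)\ge f(u_n)+\xi_n(h)-\varepsilon_n\|h\|^2 \tag{2.1}$$

*for all $h$ in a neighbourhood of $0$, which may depend on $n$. The functional $f$ satisfies (w-PS)$_2$ if every such sequence has a bounded subsequence.*

For $f\in C^2(X)$ we put

$$\lambda(f,u)=\inf_{\|h\|=1}f''(u)(h,h).$$

By Taylor's formula, the second order Palais–Smale sequences are then those for which

$$\{f(u_n)\}\ \text{is bounded},\qquad f'(u_n)\to0,\qquad \liminf_{n\to\infty}\lambda(f,u_n)\ge0 .$$

Inequality (2.1) implies the first order inequalities used in [7] and [14]. Thus (w-PS)$_2$ follows from each of the conditions (PSB) and (w-PS) of those papers. As usual, $f$ is *coercive* if $f(u)\to\infty$ as $\|u\|\to\infty$.

**Definition 2.2** *Let $1\le p\le2$. The space $X$ is $p$-smoothable if, for some equivalent norm and some $C>0$,*

$$\|x+h\|^p+\|x-h\|^p\le2\|x\|^p+C\|h\|^p,\qquad\forall\ x,h\in X. \tag{2.2}$$

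Every Banach space is 1-smoothable. For $p=2$, a norm satisfying (2.2) is called 2-uniformly smooth, and by Pisier's theorem [19] the 2-smoothable spaces are those of martingale type 2. For $1\le p<\infty$, the spaces $L^p$ and their closed subspaces are $\min\{p,2\}$-smoothable, see [1].

We use the Borwein–Preiss principle [3] in the form given in [4, Theorem 2.5.3].

**Proposition 2.1** *Let $f:X\to(-\infty,+\infty]$ be lower semicontinuous and bounded below. Let $p\ge1$, $r>0$, $\eta>0$ and $f(u)<\inf f+\eta$. Then there exist $v\in X$, points $z_1=u,z_2,\dots$ in $B(v,r)$ and numbers $\mu_k\ge0$ with $\sum\mu_k=1$, such that $f(v)\le f(u)$ and $f+g$ attains its minimum at $v$, where*

$$g(x)=\eta\, r^{-p}\sum_{k}\mu_k\|x-z_k\|^p .$$

The case (A) below is a direct consequence of this principle. The use of the lower limit at infinity follows [5] and [14].

**Theorem 2.1** *Let $X$ be $p$-smoothable, and let $f:X\to(-\infty,+\infty]$ be proper, lower semicontinuous and bounded below. Assume one of the following:*

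(A) $p=2$;

(B) $1\le p<2$, $f\in C^4(X)$ *and* $\|f^{(4)}(x)\|\le L(1+\|x\|)^{\gamma}$ *on $X$ for some $L$, where* $\gamma=\frac{2p}{2-p}$.

*Then $f$ has a minimizing second order Palais–Smale sequence. Moreover, $f$ is coercive if and only if it satisfies (w-PS)$_2$.*

**Proof.** We may suppose that the norm satisfies (2.2). A coercive functional clearly satisfies (w-PS)$_2$.

For the first assertion, let $\{u_n\}$ be a minimizing sequence. For the remaining implication, suppose that $f$ is not coercive, and choose $\{u_n\}$ with $\|u_n\|\to\infty$ and $f(u_n)\to\liminf_{\|u\|\to\infty}f(u)\in\mathbb R$. In both situations put $r_n=(1+\|u_n\|)/4$. Then

$$\eta_n:=f(u_n)-\inf_{B(u_n,2r_n)}f+\frac1n\longrightarrow0 .$$

Apply Proposition 2.1, with $u_n,r_n,\eta_n$, to the function equal to $f$ on $B(u_n,2r_n)$ and to $+\infty$ elsewhere. We obtain $v_n\in B(u_n,r_n)$ and a convex function $g_n$ such that $|f(v_n)-f(u_n)|\le\eta_n$ and

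$$f(v_n+h)-f(v_n)\ge g_n(v_n)-g_n(v_n+h),\qquad\|h\|\le r_n. \tag{2.3}$$

On $B(v_n,r_n)$ the function $g_n$ has Lipschitz constant at most $4\eta_n/r_n\le16\eta_n$. By (2.2),

$$g_n(v_n+h)+g_n(v_n-h)-2g_n(v_n)\le C\eta_nr_n^{-p}\|h\|^p. \tag{2.4}$$

In the first situation $\{v_n\}$ is minimizing, and in the second $\|v_n\|\to\infty$. It therefore suffices to show that $\{v_n\}$ is a second order Palais–Smale sequence.

In the case (A), let $-\xi_n$ be a subgradient of $g_n$ at $v_n$. Then $\|\xi_n\|\le16\eta_n$ and $g_n(v_n-h)\ge g_n(v_n)+\xi_n(h)$. From (2.3) and (2.4) we get

$$f(v_n+h)\ge f(v_n)+\xi_n(h)-16C\eta_n\|h\|^2,\qquad\|h\|\le r_n,$$

which gives (2.1).

In the case (B), relation (2.3) gives $\|f'(v_n)\|\le16\eta_n$. On $B(v_n,r_n)$ we have $1+\|x\|\le6r_n$. Hence, for $\|h\|=1$ and $0<t\le r_n$, the relations (2.3), (2.4) and Taylor's formula yield

$$-C\eta_nr_n^{-p}t^p\le f(v_n+th)+f(v_n-th)-2f(v_n)\le t^2f''(v_n)(h,h)+L(6r_n)^\gamma t^4 .$$

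Take $t=\eta_n^{1/2}r_n^{-\gamma/2}$. Since $r_n\ge1/4$, we have $t\le r_n$ for large $n$. Since $\gamma(2-p)/2=p$, the powers of $r_n$ cancel, and

$$\lambda(f,v_n)\ge-C\eta_n^{p/2}-6^\gamma L\eta_n\longrightarrow0 .\qquad\square$$

## 3 Non-smoothable case

The counterexample will be assembled from functions of finitely many linear forms.

**Definition 3.1** *We denote by $\mathcal C$ the set of convex 1-Lipschitz functions on $X$ of the form $w=\omega\circ T$, where $T:X\to\mathbb R^N$ is a bounded linear surjection and $\omega\in C^\infty(\mathbb R^N)$ has bounded derivatives of every positive order.*

Finitely many members of $\mathcal C$ can always be written with the same $T$. For a convex $C^2$ function $w$ the form $w''(x)$ is nonnegative, so $\|w''(x)\|=\sup_{\|h\|=1}w''(x)(h,h)$.

The first lemma smooths a maximum while keeping the second derivative large. A related smoothing, for $q$-convex functions with corners, is due to Diederich and Fornæss [10].

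**Lemma 3.1** *Let $w_1,w_2\in\mathcal C$, $0<\delta<1/2$ and $L>0$. There exist $c\in(0,\delta)$ and $w\in\mathcal C$ such that, with $M=\max\{w_1,w_2+c\}$, we have $M\le w\le M+\delta$, and at every $x\in B$ one of the following holds:*

(i) $\|w''(x)\|\ge L$;

(ii) $M(x)=w_1(x)$ *and* $\|w''(x)\|\ge(1-\delta)\|w_1''(x)\|$;

(iii) $M(x)=w_2(x)+c$ *and* $\|w''(x)\|\ge(1-\delta)\|w_2''(x)\|$.

**Proof.** Write $w_i=\omega_i\circ T$. By Sard's theorem, $\omega_1-\omega_2$ has a regular value $c\in(0,\delta)$. Put $g=w_1-w_2-c$. The closure of $T(B)$ is compact and $T^*$ is injective. Hence there is $\tau>0$ such that

$$x\in B,\quad|g(x)|\le\tau\quad\Longrightarrow\quad\|g'(x)\|\ge\tau. \tag{3.1}$$

For $b>0$ let

$$w=\frac1b\log\left(e^{bw_1}+e^{b(w_2+c)}\right),\qquad\theta=\frac1{1+e^{-bg}}.$$

Then $M\le w\le M+b^{-1}\log2$, $\ w'=\theta w_1'+(1-\theta)w_2'$, and

$$w''=\theta w_1''+(1-\theta)w_2''+b\,\theta(1-\theta)\,g'\otimes g'. \tag{3.2}$$

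The three terms in (3.2) are nonnegative forms, and $w\in\mathcal C$.

If $\theta(x)\ge1-\delta$ we have (ii), and if $\theta(x)\le\delta$ we have (iii). Otherwise $|g(x)|\le b^{-1}\log(1/\delta)$. For large $b$, the relations (3.1) and (3.2) then give $\|w''(x)\|\ge b\delta^2\tau^2\ge L$. So every sufficiently large $b$ has the required properties. $\square$

The main step is a Perron argument carried out inside $\mathcal C$.

**Proposition 3.1** *If $X$ is not 2-smoothable, then for every $K>0$ there exists $w\in\mathcal C$ such that $\|w''(x)\|\ge K$ for all $x\in B$.*

**Proof.** Let $\mathcal S$ be the set of those $w\in\mathcal C$ for which there is $\eta>0$ such that

$$w(x)\le2-\eta\quad\text{or}\quad\|w''(x)\|\ge K+\eta,\qquad\forall\ x\in B. \tag{3.3}$$

It contains the linear forms of norm at most 1, and it is invariant under $w\mapsto w(-\,\cdot)$.

If some $w\in\mathcal S$ has $w(0)\ge3$, then $w\ge2$ on $B$, and (3.3) gives the assertion. We suppose that there is no such $w$, and we prove that $X$ is 2-smoothable. The function $V=\sup_{w\in\mathcal S}w$ is even, convex and 1-Lipschitz, and

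$$\|x\|\le V(x)\le\|x\|+3. \tag{3.4}$$

*Step 1. Any $w_1,w_2\in\mathcal S$ have a common majorant in $\mathcal S$.*

Let $\eta\le1$ serve for both functions. Apply Lemma 3.1 with $L=K+1$ and with $\delta$ so small that $2\delta\le\eta/2$ and $(1-\delta)(K+\eta)\ge K+\eta/2$. In each of the cases (i)–(iii), the resulting function satisfies (3.3) with $\eta/2$.

*Step 2. If $w_1\in\mathcal S$ and $h\ne0$, then the function*

$$w_2(x)=\frac12\int_{\mathbb R}w_1(x+sh)\,e^{-|s|}\,ds-2K\|h\|^2$$

*has a majorant in $\mathcal S$.*

We have $w_2\in\mathcal C$, and two integrations by parts give

$$w_2''(x)(h,h)=w_2(x)-w_1(x)+2K\|h\|^2. \tag{3.5}$$

Let $w$ be given by Lemma 3.1 with $L=K+1$ and small $\delta$. The cases (i) and (ii) are treated as in Step 1. In the case (iii) we have $w_2(x)-w_1(x)\ge-\delta$. So (3.5) gives

$$\|w''(x)\|\ge(1-\delta)\left(2K-\delta\|h\|^{-2}\right)\ge\tfrac32K$$

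when $\delta$ is small enough. Thus $w\in\mathcal S$ and $w\ge w_2$.

*Step 3. The second differences of $V$ are at most quadratic.*

Fix $x$ and $h\neq 0$. By Step 1, some increasing sequence in $\mathcal S$ converges to $V$ at all points $x+sh$ with $s$ rational. All these functions are 1-Lipschitz, so the sequence converges to $V$ on the whole line $x+\mathbb Rh$. Step 2 and monotone convergence now give

$$\frac12\int_0^\infty D(s)\,e^{-s}\,ds\le2K\|h\|^2,\qquad D(s):=V(x+sh)+V(x-sh)-2V(x).$$

By convexity, $D$ is nonnegative and nondecreasing on $[0,\infty)$. The left-hand side is therefore at least $D(1)/(2e)$. With $A=4eK$ we obtain

$$V(x+h)+V(x-h)-2V(x)\le A\|h\|^2,\qquad\forall\ x,h\in X. \tag{3.6}$$

*Step 4. Construction of the norm.*

This step is a standard argument, compare [12]. Let $|\cdot|$ be the Minkowski functional of $\{V\le4\}$. By (3.4) it is a norm, and $\|y\|/4\le|y|\le\|y\|$. If $|y|\ge1$, then convexity gives

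$$4=V\!\left(\frac{y}{|y|}\right)\le \frac{V(y)}{|y|}+3\left(1-\frac1{|y|}\right).$$

Consequently,

$$|y|\le\max\{1,\,V(y)-3\},\qquad\forall\ y\in X. \tag{3.7}$$

Let $|x|=1$, and let $\xi$ be a subgradient of $V$ at $x$. Then $\|\xi\|\le1$ and $\xi(x)\ge V(x)-V(0)\ge1$. For $k\in\ker\xi$ we have $V(x-k)\ge V(x)=4$. Hence (3.6) and (3.7) imply $|x+k|\le1+A\|k\|^2$.

Now let $\|h\|\le1/2$, and write $h=ax+k$ with $k\in\ker\xi$. Then $|a|\le\|h\|$ and $\|k\|\le5\|h\|$, so

$$|x\pm h|=(1\pm a)\left|x\pm\frac{k}{1\pm a}\right|\le1\pm a+50A\|h\|^2 .$$

Squaring and adding, we get $|x+h|^2+|x-h|^2\le2+C|h|^2$, with $C$ depending only on $A$. For $\|h\|>1/2$, the triangle inequality gives the same estimate with a suitable $C$. By homogeneity, $|\cdot|$ satisfies (2.2) with $p=2$, contrary to the hypothesis. $\square$

Next we pass from the ball to the whole space. The norm cannot be used for cutting off, since $X$ may have no smooth bump function.

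**Proposition 3.2** *If $X$ is not 2-smoothable, then there is a convex 1-Lipschitz function $W:X\to[0,\infty)$, which on each ball coincides with a member of $\mathcal C$, such that*

$$\|W''(x)\|\ge2e^{2W(x)},\qquad\forall\ x\in X.$$

**Proof.** For $n\ge1$ let $K_n=n2^{n+2}e^{2n+4}$. By Proposition 3.1 and a dilation, there are $w_n=\omega_n\circ T_n\in\mathcal C$ with $w_n(0)=0$ and $\|w_n''\|\ge K_n$ on $B(0,n)$. Put

$$Z_n=\ker T_1\cap\dots\cap\ker T_n,\qquad\pi_n(x)=\operatorname{dist}(x,Z_n),\qquad\pi_0=0 .$$

Then $\pi_0\le\pi_1\le\dots\le\|\cdot\|$. Since $w_n$ is invariant under translations from $Z_n$, we have

$$|w_n|\le\pi_n\ \text{ on }X,\qquad\|w_n''\|\ge K_n\ \text{ on }\{\pi_n<n\}. \tag{3.8}$$

On the finite dimensional space $X/Z_n$, convolve $\pi_n$ with a smooth probability density supported in the unit ball. This gives $q_n\in\mathcal C$ with $|q_n-\pi_n|\le1$. We put $q_0=0$.

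Choose a convex $\rho\in C^\infty(\mathbb R)$ with $\rho=0$ on $(-\infty,0]$ and $\rho'=1$ on $[1,\infty)$, and define

$$A_n=q_{n-1}+\frac{w_n}{n}-n+4,\qquad W=\sum_{n\ge1}2^{-n-1}\rho(A_n).$$

Each $\rho(A_n)$ is nonnegative, convex and 2-Lipschitz, and it vanishes for $\|x\|\le n-6$. So the sum is finite on each ball, and only the estimate for $W''$ remains to be proved.

Fix $x$, and let $n\ge1$ be the least integer such that $\pi_k(x)<k$ for all $k\ge n$. Then $\pi_{n-1}(x)\ge n-1$, also when $n=1$. It follows that $A_n(x)\ge1$, so $\rho'(A_n(x))=1$. By convexity and (3.8),

$$\|W''(x)\|\ge\frac{2^{-n-1}K_n}{n}=2e^{2n+4}.$$

For $k\le n$ we have $\pi_{k-1}(x)\le\pi_k(x)<n$, hence $A_k(x)\le2n+4$. For $k>n$ we have $\pi_{k-1}(x)<k-1$ and $\pi_k(x)<k$, hence $A_k(x)\le5$. Since $\rho(s)\le\max\{s,0\}$, we get $W(x)\le n+2$, and the estimate follows. $\square$

**Corollary 3.1** *If $X$ is not 2-smoothable, then there is a 1-Lipschitz $C^\infty$ functional $f:X\to(0,1]$, with all derivatives bounded on bounded sets, such that $\inf f=0$ and*

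$$\lambda(f,x)\le-\frac1{f(x)}\le-1,\qquad\forall\ x\in X. \tag{3.9}$$

*Moreover, for every minimizing sequence $\{u_n\}$ there is a fixed $h\in X$ with $\liminf_{n\to\infty}f''(u_n)(h,h)=-\infty$.*

**Proof.** Let $f=e^{-W}$. A nonconstant convex function on $X$ is unbounded above, so $\inf f=0$. We have

$$f''(x)(h,h)=f(x)\left[(W'(x)h)^2-W''(x)(h,h)\right]. \tag{3.10}$$

Hence $\lambda(f,x)\le f(x)-2/f(x)$, which gives (3.9).

If $f(u_n)\to0$, then the continuous seminorms $h\mapsto\left(f(u_n)W''(u_n)(h,h)\right)^{1/2}$ are not uniformly bounded on $B$. By the uniform boundedness principle, they are unbounded at some $h$. The last assertion now follows from (3.10). $\square$

We can now state the first main result.

**Theorem 3.1** *For a Banach space $X$ the following are equivalent:*

(a) *$X$ has an equivalent 2-uniformly smooth norm;*

(b) *a proper lower semicontinuous functional bounded below on $X$ is coercive if and only if it satisfies (w-PS)$_2$;*

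(c) *every $C^\infty$ functional bounded below on $X$ which satisfies (w-PS)$_2$ is coercive;*

(d) *every $C^2$ functional $f$ bounded below on $X$ has a minimizing sequence with $f'(u_n)\to0$ and $\liminf_{n\to\infty}\lambda(f,u_n)\ge0$;*

(e) *every bounded $C^\infty$ functional $f$ on $X$ has a minimizing sequence such that $\{f''(u_n)(h,h)\}$ is bounded below for each $h\in X$.*

**Proof.** By Theorem 2.1, (a) implies (b) and (d). Clearly (b) implies (c), and (d) implies (e).

Suppose that (a) fails, and let $f$ be given by Corollary 3.1. By (3.9) it has no second order Palais–Smale sequence, so it satisfies (w-PS)$_2$. Being bounded, it is not coercive. Thus (c) fails. The last assertion of the corollary shows that (e) fails too. $\square$

In particular, (b)–(e) fail in every nonreflexive space. This includes $c_0$, although $c_0$ has an equivalent norm of class $C^\infty$ away from the origin [2].

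## 4 Polynomial case

A *continuous polynomial* on $X$ is a finite sum of restrictions to the diagonal of bounded multilinear forms, constants included. If it is bounded below, then its degree is even. For $1\le p<2$ we put

$$d_p=4+\frac{2p}{2-p}.$$

Thus $d_1=6$, $d_{4/3}=8$ and $d_{3/2}=10$. A continuous polynomial of degree at most $d_p$ satisfies the condition (B) of Theorem 2.1. For each even degree above $d_p$ there is an explicit counterexample.

**Proposition 4.1** *Let $1\le p<2$, and let $d=2m+4>d_p$ with $m$ an integer. There exists a continuous polynomial $f\ge0$ of degree $d$ on $\ell_p$ which is not coercive and satisfies*

$$\lambda(f,x)\le-4^{-m},\qquad\forall\ x\in\ell_p .$$

**Proof.** We write the elements of $\ell_p$ as $x=(x_{ij})_{i,j\ge1}$, and we denote the unit vectors by $e_{ij}$. Let $\Sigma$ consist of the constant function $1$ and of all finitely supported linear forms of norm at most 1 with rational coefficients. Then

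$$\sup_{\sigma\in\Sigma}\sigma(x)=\sup_{\sigma\in\Sigma}|\sigma(x)|=\max\{1,\|x\|\}. \tag{4.1}$$

Let $\{\sigma_j\}$ be a sequence in $\Sigma$ in which every element occurs infinitely often. Put $\beta=\frac{m}{p(m+1)}$. The hypothesis $d>d_p$ means that $m>\frac p{2-p}$, and this is equivalent to $\beta>\frac12$. Define

$$S_i(x)=\sum_{j\ge1}\sigma_j(x)^m\,x_{ij}^2,\qquad f(x)=\sum_{i\ge1}\left(S_i(x)-i^{-\beta}\right)^2. \tag{4.2}$$

*Step 1. $f$ is a continuous polynomial, and it is not coercive.*

Since $p\le2$, we have $\sum_{i,j}|x_{ij}y_{ij}|\le\|x\|\,\|y\|$. Hence $S=(S_i)$ is a continuous polynomial mapping from $\ell_p$ into $\ell_1\subset\ell_2$, with homogeneous parts of degrees $2$ and $m+2$. Also $(i^{-\beta})\in\ell_2$, because $\beta>\frac12$. So $f$ is a nonnegative continuous polynomial of degree $2m+4$.

Choose $j_0$ with $\sigma_{j_0}\equiv1$, and let $u_n=\sum_{i\le n}i^{-\beta/2}e_{ij_0}$. Then $f(u_n)=\sum_{i>n}i^{-2\beta}\to0$. On the other hand $\|u_n\|\to\infty$, because $\beta p<1$.

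*Step 2. For $x\in\ell_p$, $i\ge1$ and $\sigma\in\Sigma$ we have*

$$\lambda(f,x)\le4\left(S_i(x)-i^{-\beta}\right)\sigma(x)^m. \tag{4.3}$$

Let $j\to\infty$ through the indices with $\sigma_j=\sigma$, and fix $t\in\mathbb R$. For every $k$,

$$S_k(x+te_{ij})=\sum_{l}\sigma_l(x+te_{ij})^mx_{kl}^2+\delta_{ki}\,\sigma(x+te_{ij})^m\left(2tx_{ij}+t^2\right).$$

The numbers $\sigma_l(x+te_{ij})$ are bounded uniformly in $l$ and $j$. For fixed $l$, they equal $\sigma_l(x)$ when $j$ is large. Moreover, $x_{ij}\to0$ and $\sum_{k,l}x_{kl}^2<\infty$. By dominated convergence, $S(x+te_{ij})$ tends in $\ell_1$ to the sequence $\left(S_k(x)+\delta_{ki}\sigma(x)^mt^2\right)_k$. Therefore

$$f(x+te_{ij})\longrightarrow f(x)+2\left(S_i(x)-i^{-\beta}\right)\sigma(x)^m\,t^2+\sigma(x)^{2m}\,t^4 .$$

These are polynomials in $t$ of degree at most $d$, so their coefficients converge as well. Hence $f''(x)(e_{ij},e_{ij})$ tends to the right-hand side of (4.3).

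*Step 3. Choice of $i$ and $\sigma$.*

Let $R=\max\{1,\|x\|\}$, and let $N$ be the least integer with $N\ge(2R)^{p(m+1)}$. Some $i\le N$ satisfies $\sum_j|x_{ij}|^p\le R^p/N$. Using (4.1) and the identity $\frac2p-\beta=\frac{m+2}{p(m+1)}$, we get

$$S_i(x)\le R^{m+2}N^{-2/p}\le2^{-m-2}N^{-\beta}.$$

Furthermore, $i^{-\beta}\ge N^{-\beta}\ge\frac12(2R)^{-m}$. It follows that

$$S_i(x)-i^{-\beta}\le-\tfrac12N^{-\beta}\le-\tfrac14(2R)^{-m}.$$

By (4.1) there is $\sigma\in\Sigma$ with $\sigma(x)\ge R/2$. Now (4.3) gives

$$\lambda(f,x)\le-(2R)^{-m}(R/2)^m=-4^{-m}.\qquad\square$$

**Theorem 4.1** *Let $1\le p<2$, let $X$ be a $p$-smoothable space which admits a bounded linear surjection onto $\ell_p$, and let $d$ be a positive even integer. The following are equivalent:*

(a) $d\le4+\frac{2p}{2-p}$;

(b) *a continuous polynomial of degree at most $d$, bounded below on $X$, is coercive if and only if it satisfies (w-PS)$_2$;*

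(c) *every such polynomial $f$ has a minimizing sequence with $f'(u_n)\to0$ and $\liminf_{n\to\infty}\lambda(f,u_n)\ge0$.*

*This applies to $\ell_p$, to $L^p(0,1)$, and to $W_0^{1,p}(\Omega)$ for every nonempty open $\Omega\subset\mathbb R^N$.*

**Proof.** By Theorem 2.1, (a) implies (b) and (c).

Suppose that $d>d_p$. Let $T:X\to\ell_p$ be a bounded linear surjection, and let $f$ be given by Proposition 4.1. The polynomial $f\circ T$ is nonnegative and not coercive. By the open mapping theorem, there is $c>0$ with $\lambda(f\circ T,x)\le-c$ for all $x\in X$. So $f\circ T$ has no second order Palais–Smale sequence, and both (b) and (c) fail.

The three listed spaces are $p$-smoothable, and $\ell_p$ is complemented in $L^p(0,1)$. For $W_0^{1,p}(\Omega)$, take disjoint balls $B_k\subset\Omega$ of radius at most 1, and $\varphi_k\in C_c^\infty(B_k)$ with $\|\nabla\varphi_k\|_p=1$. Choose vector fields $g_k\in L^{p'}(B_k)$ of norm 1 with $\int\nabla\varphi_k\cdot g_k=1$. The operator

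$$Tu=\left(\int_{B_k}\nabla u\cdot g_k\right)_k$$

is bounded into $\ell_p$. For $(a_k)\in\ell_p$, the series $\sum a_k\varphi_k$ converges by the Poincaré inequality, and $T$ maps its sum to $(a_k)$. $\square$

**Corollary 4.1** *On every Banach space, a continuous polynomial of degree at most six which is bounded below has a minimizing second order Palais–Smale sequence, and it is coercive if and only if it satisfies (w-PS)$_2$. Both assertions fail in degree eight on $\ell_1$, $L^1(0,1)$ and $W_0^{1,1}(\Omega)$.*

**Proof.** Take $p=1$ in Theorems 2.1 and 4.1. $\square$

On $\ell_p$ with $p<2$ there is no $C^2$ bump function [2], hence no coercive $C^2$ functional. On this space, (b) of Theorem 4.1 therefore says that each polynomial in question has a second order Palais–Smale sequence tending to infinity. The theorem does not determine the critical degree in spaces such as $c_0$, which have no quotient isomorphic to $\ell_p$.

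## 5 Set-valued case

In this section $F$ is a set-valued mapping from $X$ to $\mathbb R$ with nonempty compact values. As in [14], it is *coercive* if $\min F(u)\to\infty$ as $\|u\|\to\infty$.

**Definition 5.1** *The mapping $F$ satisfies (w-PS)$_2$ if $\{u_n\}\subset X$ has a bounded subsequence whenever there are a bounded sequence $y_n\in F(u_n)$, numbers $\varepsilon_n\to0$ and forms $\xi_n\in X^*$, $\|\xi_n\|\le\varepsilon_n$, such that*

$$F(u_n+h)-y_n-\xi_n(h)+\varepsilon_n\|h\|^2\subset\mathbb R_+ \tag{5.1}$$

*for all $h$ in a neighbourhood of $0$, which may depend on $n$.*

For locally Lipschitz $F$, relation (5.1) implies that the contingent derivative satisfies $DF(u_n,y_n)(h)+\varepsilon_n\|h\|\subset\mathbb R_+$ for all $h\in X$. So (w-PS)$_2$ follows from the set-valued condition (w-PS) of [14]. The last result tells when it can replace (w-PS) in [14, Theorem 3.1].

**Theorem 5.1** *If $X$ is 2-smoothable, then an upper semicontinuous mapping $F$ with $\inf F(X)>-\infty$ is coercive if and only if it satisfies (w-PS)$_2$. On every other Banach space there is a Lipschitz mapping $F$ with $F(X)\subset[0,1]$ which satisfies (w-PS)$_2$ and is not coercive.*

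**Proof.** If $F$ is upper semicontinuous, then $\min F$ is lower semicontinuous. Taking $h=0$ in (5.1) gives $y_n=\min F(u_n)$. Hence (5.1) is exactly (2.1) for the function $\min F$, and the first assertion follows from Theorem 2.1.

For the second assertion, take $F(x)=[f(x),1]$, where $f$ is given by Corollary 3.1. By (3.9), no sequence fulfils the requirements of Definition 5.1. $\square$
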